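\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nci}{n_{\mathrm{CI}}}
\allowdisplaybreaks

\begin{document}

\title{Testing independence for a discrete lifetime subject to random
left-truncation: the optimal sample size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Product-limit estimation from left-truncated data assumes that the hazard rate
does not depend on the time of entry. For monthly data, such as the leases in a
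securitization trust, this is a hypothesis about a large incomplete table with
few observations per cell. The number of observations needed to test it is
determined here up to constant factors. With $m$ entry months and an observation
window of $\tau$ months, detecting every departure of size $\eps$ in total
variation requires a sample of order
\[
\frac{\sqrt{m\tau}}{\eps^{2}}+\frac{m^{1/3}\tau^{2/3}}{\eps^{4/3}}
+\frac{m^{3/4}\tau^{1/4}}{\eps}
+\min\bigg\{\frac{m^{7/8}}{\eps},\frac{m^{6/7}}{\eps^{8/7}}\bigg\}.
\]
A single test, which does not depend on $\eps$ and holds its level at every
sample size, is proved to attain this order. Nothing is assumed about the cell
probabilities, the sizes of the risk sets or the form of the dependence.
Uncensored data are a special case. The proof rests on an inequality that bounds
the distance from the model by the departures from independence in a family of
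overlapping rectangles, with a constant that does not grow with the table.

\bigskip
\noindent\textbf{\textit{Keywords:}} asset-backed security, delayed entry,
minimax testing, quasi-independence, sparse contingency table, vintage effect
\end{abstract}

\section{Introduction}
\label{sec:intro}

An investor in a consumer lease asset-backed security sees only the contracts
that were still active when the trust was formed. \citet{lautier_2021} model
these monthly data as a discrete sample subject to random left-truncation. They
show that the product-limit estimator maximizes the likelihood and that its
hazard components are asymptotically independent. These results, their test of
stationarity, and the pricing model of \citet{lautier_2022} all assume that the
lifetime of a lease is independent of the month in which it was written. A
change in underwriting or a sales promotion can make this false, and such
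effects need not vary smoothly from month to month. The assumption is also hard
to check. In the Mercedes-Benz example of \citet{lautier_2021}, 866 leases are
spread over 475 possible pairs of entry age and termination age. We ask how many
contracts it takes.

To make the question precise, let $X\in\{1,\ldots,\omega\}$ be the lifetime and
$Y\in\{1,\ldots,m\}$ the age at entry. A contract is sampled only if $Y\le X$,
and the trust is followed for $\tau$ months. We therefore record $Y$ and
$Z=\min(X,Y+\tau)$. The observable consequence of independence, called
\emph{quasi-independence}, is that all entry cohorts share one hazard rate at
each age. We seek the smallest sample size at which this hypothesis can be
distinguished from every distribution of $(Z,Y)$ at total variation distance at
least $\eps$ from it.

Tests of quasi-independence have a long history, both for incomplete tables
\citep{goodman_1968,bishop_1969} and for truncated lifetimes
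\citep{tsai_1990,martin_2005,fernandez_2020}. Their theory concerns a fixed
table or a fixed alternative, and we know of no result on the optimal sample
size. Such results do exist for independence in a rectangular table
\citep{dk_2016} and for conditional independence in a collection of separate
tables \citep{cdks_2018}. Appendix~\ref{sec:lit_review} reviews both lines of
work.

Neither line settles the present problem. The chi-square approximation is
justified when cell counts are large, and the samples of interest here may leave
almost every cell empty. Quasi-independence does say that termination is
conditionally independent of the cohort among those at risk at each age. One
contract is at risk at as many as $\tau$ ages, however, so these strata are not
separate samples. Using each contract at a single random age would separate
them, but would retain only about one termination in $\tau$.

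Our main result is that the optimal sample size has the order of
\begin{equation}
N(\eps)=\frac{\sqrt{m\tau}}{\eps^{2}}+\frac{m^{1/3}\tau^{2/3}}{\eps^{4/3}}
+\frac{m^{3/4}\tau^{1/4}}{\eps}
+\min\bigg\{\frac{m^{7/8}}{\eps},\frac{m^{6/7}}{\eps^{8/7}}\bigg\},
\label{eq:N}
\end{equation}
uniformly in $m$, $\omega$, $\tau$ and small $\eps$, with no logarithmic gap.
Section~\ref{sec:test} defines the model, reduces it to a family of rectangles
and constructs the test. Section~\ref{sec:res} states that $N(\eps)$
observations are sufficient and necessary, up to constants.
Section~\ref{sec:app} specializes the result to seasoned and newly issued
trusts, and Section~\ref{sec:disc} discusses its limits. Complete proofs are in
Appendix~\ref{sec:proofs}.

\section{Testing}
\label{sec:test}

We first describe the null hypothesis. We then show that a distribution in the
null can be recovered from approximate independence in certain rectangles.
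Finally, we define statistics that estimate the dependence in those rectangles.

\subsection{Preliminaries}

Throughout, $3\le m\le\omega$ and $2\le\tau\le\omega-1$. Put
$e(v)=\min(v+\tau,\omega)$. The data are $n$ independent pairs $(Z_i,Y_i)$ from
an arbitrary probability mass function $h$ on
\[
A=\{(u,v):1\le v\le m,\ v\le u\le e(v)\}.
\]
This table has on the order of $m\tau$ cells. When $\tau=\omega-1$ there is no
censoring, and $A$ is the trapezoid of \citet{lautier_2021}.

The \emph{window} of cohort $v$ is $W_v=\{v,\ldots,e(v)-1\}$. A cell $(u,v)$
with $u\in W_v$ records a termination at age $u$, and the cell $(e(v),v)$
records survival through the window. The null hypothesis $\cQ$ consists of all
$h$ of the form
\begin{equation}
h(u,v)=g_*(v)\prod_{v\le x<u}[1-\lambda(x)]\times
\begin{cases}\lambda(u),&u\in W_v,\\ 1,&u=e(v),\end{cases}
\label{eq:null}
\end{equation}
where $g_*$ is a probability mass function and $0\le\lambda(x)\le1$. If $X$ and
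$Y$ are independent, then \eqref{eq:null} holds with $\lambda$ the hazard rate
of $X$. Conversely, every such $h$ with all $\lambda(x)<1$ arises from
independent $X$ and $Y$. These distributions are dense in $\cQ$, so a test has
level $\alpha$ under independence exactly when it has level $\alpha$ on $\cQ$.

We measure a departure from the model by
\[
\rho(h)=\min_{h_0\in\cQ}\TV(h,h_0),\qquad \TV(h,h_0)=\tfrac12\|h-h_0\|_1 .
\]
Thus $\rho(h)\ge\eps$ means that every distribution in the model misstates the
probability of some observable event by at least $\eps$.

\subsection{Recovery}

A \emph{dyadic interval} of length $j\in\{1,2,4,\ldots\}$ is a set of ages
$J=\{\omega-(i+1)j,\ldots,\omega-ij-1\}$ with $i\ge0$ an integer. It is the left
or right half of a dyadic interval $J^+$ of length $2j$. Define
\[
\cC_J=\{v:J\subseteq W_v\},\qquad \cN_J=\cC_J\setminus\cC_{J^+}.
\]
The cohorts in $\cC_J$ \emph{cover} $J$, and those in $\cN_J$ are \emph{new} at
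$J$. A \emph{layer} $\cL$ consists of all $J$ with $\cN_J\ne\emptyset$ that have
a given length $j\le\tau$ and lie on a given side of $J^+$. There are at most
two layers of each length. Write
\[
b_j=\min(j,m),\qquad k_j=\max(m/j,1).
\]

\begin{Lemma}[Layers]
\label{lem:layers}
The intervals at which cohort $v$ is new partition $W_v$. A layer of length $j$
has at most $2k_j$ intervals, each of them has at most $b_j$ new cohorts, and no
cohort is new at two of them.
\end{Lemma}

Let $\nu$ be a finite measure on $A$. For $u\in J$ and $v\in\cC_J$, put
\begin{equation}
r_{Jv}=\sum_{x\ge\min J}\nu(x,v),\quad
R_J=\sum_{v\in\cC_J}r_{Jv},\quad
P_{Ju}=\sum_{v\in\cC_J}\nu(u,v),\quad
d_J=\sum_{u\in J}P_{Ju}.
\label{eq:margins}
\end{equation}
The first two quantities are the masses at risk when $J$ begins, and the last
two count terminations during $J$. For $u\in J$ and $v\in\cN_J$, define
\[
D_{uv}=\nu(u,v)R_J-r_{Jv}P_{Ju},\qquad
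E_J=\frac1{R_J}\sum_{u\in J}\sum_{v\in\cN_J}|D_{uv}|,
\]
with $E_J=0$ if $R_J=0$. By Lemma~\ref{lem:layers}, each termination cell
$(u,v)$ belongs to exactly one rectangle $J\times\cN_J$. The ratio $D_{uv}/R_J$
is the mass of that cell minus the mass it would have if cohort $v$ behaved like
the pool of cohorts covering $J$.

\begin{Lemma}[Recovery]
\label{lem:recover}
If $\nu$ is a multiple of an element of $\cQ$, then every $D_{uv}$ is zero. For
any finite measure $\nu$ on $A$, there is an $h_0\in\cQ$ such that
\[
\|\nu-\nu(A)h_0\|_1\le4\sum_JE_J .
\]
\end{Lemma}

The distribution $h_0$ in the proof is the product-limit fit to $\nu$. Errors in
the hazard rate could in principle accumulate across the layers, and the content
of the lemma is that they do not.

\subsection{Statistics}
\label{sec:stat}

Let $n_0=n/10$. Draw a Poisson number with mean $n/2$. If it exceeds $n$, do not
reject. Otherwise take that many observations and allocate them independently
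and uniformly to five subsamples, numbered $0$ to $4$. Subsample $0$ is the
\emph{pilot}, and the others are the \emph{main} subsamples. Let $\nu^{(i)}$ be
the table of counts in subsample $i$. A superscript $(i)$ on a quantity in
\eqref{eq:margins} means that it is computed from $\nu^{(i)}$.

Fix a layer $\cL$ of length $j$. For $J\in\cL$, $u\in J$ and $v\in\cN_J$, set
\[
\hat D^{ii'}_{uv}=\nu^{(i)}(u,v)R^{(i')}_J-r^{(i)}_{Jv}P^{(i')}_{Ju},\qquad
w_{uv}=\frac{b_j+R^{(0)}_J}
{\big(b_j+R^{(0)}_J+b_jr^{(0)}_{Jv}\big)\big(1+P^{(0)}_{Ju}\big)\big(1+R^{(0)}_J\big)^2}.
\]
The statistic for the layer is
\[
T_{\cL}=\sum_{J\in\cL}\sum_{u\in J}\sum_{v\in\cN_J}
w_{uv}\hat D^{12}_{uv}\hat D^{34}_{uv}.
\]
Unbiased estimation of squared determinants, with pilot weights that reduce the
influence of heavy rows and columns, follows \citet{dk_2016} and
\citet{cdks_2018}.

The overlap between rectangles calls for a second statistic. For a cell
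$z=(u,v)$, let $I_J(z)=1$ if $v\in\cC_J$ and $u\ge\min J$, and let $I_J(z)=0$
otherwise. Define
\[
\hat M_{\cL}(z)=\sum_{J\in\cL}I_J(z)\frac{d^{(0)}_J}{(1+R^{(0)}_J)^{3/2}}.
\]
This is large for a contract that stays in small risk sets while many others
terminate. With
\[
V_j=\min(k_j,n_0)+\frac{\min(jk_j,n_0)}{b_j},\qquad
\theta_j=\max\{j^{-1/5},(j/\tau)^{1/5}\},
\]
and $j$ always denoting the length of $\cL$, put
\[
G=\sum_{\cL}\frac{\theta_j}{V_j}\sum_{i=1}^4\sum_{z\in A}\nu^{(i)}(z)\hat M_{\cL}(z)^2 .
\]
For a constant $K$, the test rejects $\cQ$ if
\begin{equation}
G>K\qquad\text{or}\qquad T_{\cL}>\sqrt{KV_j/\theta_j}\ \text{ for some layer }\cL.
\label{eq:test}
\end{equation}

\section{Sample Size Results}
\label{sec:res}

Both theorems in this section are nonasymptotic. Their constants do not depend
on $m$, $\omega$, $\tau$, $n$, $\eps$ or $h$.

\subsection{Sufficiency}

\begin{theorem}
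\label{thm:upper}
For each $\alpha\in(0,1)$, there are constants $K$ and $C_\alpha$, depending only
on $\alpha$, for which the test \eqref{eq:test} has the following properties.
\begin{enumerate}
\item[(i)] For every $n$ and every $h\in\cQ$, it rejects with probability at most
$\alpha$.
\item[(ii)] For every $\eps\in(0,1]$, every $n\ge C_\alpha N(\eps)$ and every $h$
with $\rho(h)\ge\eps$, it rejects with probability at least $1-\alpha$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof Outline]
By Lemma~\ref{lem:recover}, some layer carries a share of order $\theta_j$ of the
distance from $\cQ$. This makes the mean of $T_{\cL}$ large. Its variance has a
part that arises within rectangles and a part due to contracts that are at risk
in many of them. Under the null, such contracts are rare and the second part is
of order $V_j$. Under an alternative, it can be much larger, and the mean of
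$T_{\cL}$ can even come from cells that are unlikely to be sampled. We show that
either $G$ is large, or cells with a bounded expected count can be deleted so
that the second part is controlled. Lemma~\ref{lem:recover} is then applied to
the table that remains.
\end{proof}

\subsection{Necessity}

\begin{theorem}
\label{thm:lower}
There are absolute constants $c,\eps_0>0$ with the following property. Let
$0<\eps\le\eps_0$. Suppose that a possibly randomized test based on $n$
observations rejects with probability at most $1/3$ on $\cQ$, and with
probability at least $2/3$ whenever $\rho(h)\ge\eps$. Then $n\ge cN(\eps)$.
\end{theorem}

\begin{remark}
A fully specified distribution on $A$ can be tested with order
$\sqrt{m\tau}/\eps^2$ observations \citep{valiant_2017}. The other three terms of
\eqref{eq:N} are therefore the cost of not knowing $\lambda$ and $g_*$.
\end{remark}

\section{Application}
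\label{sec:app}

Let $n^*(\eps)$ be the smallest sample size at which both error probabilities can
be held to a fixed $\alpha\le1/3$. Theorems~\ref{thm:upper} and~\ref{thm:lower}
give $n^*(\eps)\asymp N(\eps)$ for $\eps\le\eps_0$. The two corollaries below
follow by comparing the terms of \eqref{eq:N}. The first concerns a trust that
has run off completely, which is the model of \citet{lautier_2021}.

\begin{corollary}
If there is no censoring and $\eps\le\eps_0$, then
\[
n^*(\eps)\asymp\frac{\sqrt{m\omega}}{\eps^2}+\frac{m^{1/3}\omega^{2/3}}{\eps^{4/3}}.
\]
\end{corollary}

When $\omega$ is comparable to $m$, the requirement is of order $\eps^{-2}$
contracts per entry month, although the number of cells is of order $m^2$. The
second corollary follows a trust as its observation window lengthens.

\begin{corollary}
\label{cor:phase}
For fixed $\eps\le\eps_0$,
\[
n^*(\eps)\asymp
\begin{cases}
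m^{6/7},&2\le\tau\le m^{3/7},\\
m^{3/4}\tau^{1/4},&m^{3/7}\le\tau\le m,\\
m^{1/3}\tau^{2/3},&\tau\ge m.
\end{cases}
\]
\end{corollary}

A window of $m^{3/7}$ months can thus be checked with the same order of sample
size as a window of two months. For comparison, estimating a member of $\cQ$ to
within $\eps$ takes at least order $(m+\tau)/\eps^2$ observations, because $g_*$
and the distribution of the first cohort are unrestricted. When $m$ and $\tau$
have different orders, the model can be tested with a sample too small to fit
it.

\section{Discussion}
\label{sec:disc}

We have found the order of the sample size needed to check the independence
assumption behind the discrete product-limit estimator. The lower bound uses
only distributions supported on disjoint rectangles inside $A$. The upper bound
therefore shows that the overlap of risk sets, which is what distinguishes
survival data from stratified tables, costs at most a constant factor.

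The result has two limits. First, it concerns orders of magnitude. We have not
optimized the constants or studied the test numerically, and the thresholds in
\eqref{eq:test} come from moment inequalities, so they will be conservative.
Second, censoring is assumed to occur at the end of a common observation window.
The rectangles use the fact that the end of each window is known. Random loss to
follow-up and double truncation would need a different reduction.

\appendix

\section{Literature Review}
\label{sec:lit_review}

The product-limit estimator for truncated data is due to \citet{lynden_1971}, and
\citet{woodroofe_1985} developed its theory. Quasi-independence in tables with
structural zeros was studied by \citet{goodman_1968} and, for triangular tables,
by \citet{bishop_1969}. \citet{geenens_2025} give a recent test for discrete
distributions with a given support. In these works the table is fixed as the
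sample grows. A working paper of Lautier and Chiou on testing quasi-independence
for discrete left-truncated data addresses the same null hypothesis; we have not
had access to it.

For truncated lifetimes, \citet{tsai_1990} and \citet{martin_2005} use a
conditional Kendall's tau, which is directed at monotone dependence.
\citet{chiou_2018} construct permutation tests for more general dependence, and
\citet{fernandez_2020} give a kernel test that is consistent against fixed
alternatives. \citet{tenzer_2022} treat general biased sampling. None of these
papers determines a minimax sample size.

Optimal sample sizes for large alphabets were obtained for uniformity by
\citet{paninski_2008} and for any simple null by \citet{valiant_2017}.
\citet{dk_2016} solved independence testing in one rectangle. \citet{cdks_2018}
solved conditional independence testing for $2\times2$ tables, where the
exponents $6/7$ and $7/8$ first appeared. They also gave an upper bound for
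tables of any size, and a matching lower bound for $k$ tables of size $k\times k$
at fixed $\eps$. See \citet{neykov_2021} and \citet{kim_2023} for later
developments.

We use two of these lower bounds directly, in \eqref{eq:dk} and \eqref{eq:cdks}.
Lemma~\ref{lem:ci}(a) is Paninski's argument. Lemma~\ref{lem:ci}(b) uses the idea,
found in the papers of \citet{dk_2016} and \citet{cdks_2018}, of hiding a
perturbation of light cells behind heavy ones. We need it for unequal numbers of
tables and rows, and give a self-contained proof. Dyadic partitions of intervals
are standard. The new ingredients of the upper bound are
Lemma~\ref{lem:recover} and the control of overlapping rectangles through $G$.

\section{Complete Proofs}
\label{sec:proofs}

The letters $c$ and $C$ denote positive absolute constants that may change from
line to line.

\subsection{Proof of Lemma~\ref{lem:layers}}

\begin{proof}
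Cohort $v$ is new at $J$ exactly when $J$ is a maximal dyadic subinterval of
$W_v$. These subintervals partition $W_v$.

Let $v\in\cN_J$. If $J$ is the right half of $J^+$, then
$v\le\min J\le v+j-1$. If $J$ is the left half, then
$\max J\le e(v)-1<\max J+j\le\omega-1$. In that case $e(v)=v+\tau$, and so
$v+\tau-j\le\max J\le v+\tau-1$.

Within a layer, therefore, $v$ determines $J$, and $J$ admits at most $j$ values
of $v$. The relevant endpoints lie among $m+j-1$ consecutive integers and are at
least $2j$ apart. Their number is at most $m/(2j)+3/2\le2k_j$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:recover}}

\begin{proof}
An \emph{outcome on $J$} is either a termination age in $J$ or survival through
$J$. Let $Q_{Jv}$ and $Q_J$ be the distributions of outcomes that give age $u$
the probabilities $\nu(u,v)/r_{Jv}$ and $P_{Ju}/R_J$, respectively. Let
$Q^\lambda_J$ be the distribution generated by hazard rates $\lambda$ from age
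$\min J$. A distribution whose denominator vanishes may be chosen arbitrarily,
as it always receives weight zero below.

Under \eqref{eq:null}, $Q_{Jv}=Q^\lambda_J$ for all $v\in\cC_J$ with $r_{Jv}>0$.
This proves the first claim.

For the second claim, let $\lambda(u)=Q_{\{u\}}(u)$, and let $h_0$ have these
hazard rates and the cohort proportions of $\nu$. Put
\[
t_J=\TV(Q_J,Q_J^\lambda),\qquad
\delta_J=\sum_{v\in\cN_J}r_{Jv}\TV(Q_{Jv},Q_J),\qquad
R^\circ_J=\sum_{v\in\cN_J}r_{Jv}.
\]
Then $t_J=0$ when $J$ is a single age. Also $\delta_J\le E_J$, because the
difference between two survival probabilities is minus the sum of the
differences between the termination probabilities.

Suppose an interval $W$ is cut into consecutive intervals $J_1,J_2,\ldots$, and
$Q$ is a distribution of outcomes on $W$. Coupling the outcomes optimally, one
interval at a time, gives
\begin{equation}
\TV(Q,Q^\lambda_W)\le\sum_iQ(\text{reach }J_i)\,
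\TV\big(Q(\text{outcome on }J_i\mid\text{reach }J_i),Q^\lambda_{J_i}\big).
\label{eq:chain}
\end{equation}
Apply this to each cohort, with the partition in Lemma~\ref{lem:layers}. The
triangle inequality yields
\begin{equation}
\tfrac12\|\nu-\nu(A)h_0\|_1\le\sum_J(\delta_J+R^\circ_Jt_J).
\label{eq:rec1}
\end{equation}

Next let $I$ be one of the two halves of $J$. The cohorts in $\cC_J$ reach $I$
with total mass $R_I-R_I^\circ$. Let $Q_I^+$ be their pooled distribution of
outcomes on $I$. Since $Q_I$ pools these cohorts with those in $\cN_I$,
\[
(R_I-R^\circ_I)(Q^+_I-Q_I)=-\sum_{v\in\cN_I}r_{Iv}(Q_{Iv}-Q_I).
\]
Hence $(R_I-R^\circ_I)\TV(Q^+_I,Q_I)\le\delta_I$. Applying \eqref{eq:chain} to
$Q_J$ now gives
\[
R_Jt_J\le\sum_{I:\,I^+=J}\big[\delta_I+(R_I-R^\circ_I)t_I\big].
\]
Sum over all $J$ of length at least two, and recall that $t_J=0$ for the others.
The finite sum $\sum_JR_Jt_J$ cancels, leaving
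$\sum_JR^\circ_Jt_J\le\sum_J\delta_J$. Together with \eqref{eq:rec1}, this proves
the lemma.
\end{proof}

\subsection{Moment Bounds}

Ignore for now the cap on the Poisson number in Section~\ref{sec:stat}. The
counts $\nu^{(i)}(z)$ are then independent Poisson variables with means $\nu(z)$,
where $\nu=n_0h$.

We need a slightly more general setting. The pilot has means $\nu$, and the four
main subsamples have means $\nu'$, where $\nu'\le\nu$ is nonrandom. Primed
quantities are computed from $\nu'$ and unprimed ones from $\nu$.

Fix a layer of length $j$. We write $b,k,V,\theta$ for $b_j,k_j,V_j,\theta_j$, and
omit other subscripts when they are clear. Let $\bar w$ be $w$ with the pilot
counts replaced by their means, so that
\[
\bar w_{uv}=\frac{s_v}{(1+P_{Ju})(1+R_J)^2},\qquad
s_v=\frac{\varphi_J}{\varphi_J+r_{Jv}},\qquad \varphi_J=1+\frac{R_J}b .
\]
With sums taken over the layer, define
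\[
\bar\mu=\sum\bar w_{uv}(D'_{uv})^2,\qquad
M(z)=\sum_J\frac{I_J(z)d_J}{(1+R_J)^{3/2}},\qquad
U(z)=\sum_J\frac{I_J(z)d_J}{(1+R_J)^{3}},
\]
and put $\Gamma(\nu')=\sum_z\nu'(z)M(z)^2$.

Let $\Sigma$ be the covariance matrix of the vector
$(\sqrt{w_{uv}}\hat D^{12}_{uv})$ given the pilot. Since $T_{\cL}$ is the inner
product of two conditionally independent copies of this vector,
\begin{equation}
\mu:=\E[T_{\cL}\mid\text{pilot}]=\sum w_{uv}(D'_{uv})^2,\qquad
\mathrm{Var}[T_{\cL}\mid\text{pilot}]\le\|\Sigma\|^2+2\mu\|\Sigma\|,
\label{eq:meanvar}
\end{equation}
where $\|\cdot\|$ is the Frobenius norm.

\begin{Lemma}
\label{lem:mom}
In this setting:
\begin{enumerate}
\item[(a)] $\E(w/\bar w)^2+\E(\bar w/w)\le C$ for every cell.
\item[(b)] $\E\|\Sigma\|^2\le C[V+\Gamma(\nu')+\bar\mu]$.
\item[(c)] $\E\hat M(z)^2\le C[M(z)^2+U(z)]$, and $\sum_z\nu(z)U(z)\le2V$.
\item[(d)] If $L\ge1$ and $M(z)^2\ge LU(z)$, then
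$\Pr\{\hat M(z)^2<M(z)^2/(4L^3)\}\le24/L$.
\item[(e)] If $h\in\cQ$, then $\Gamma(\nu)\le8V$.
\end{enumerate}
\end{Lemma}

\begin{proof}
The intervals of a layer are disjoint, so $\sum_Jd_J\le n_0$. Also $d_J\le R_J$.
Lemma~\ref{lem:layers} therefore gives
\begin{equation}
\sum_J\frac{d_J}{1+R_J}+\frac1b\sum_J\min(j,d_J)\le2V.
\label{eq:V}
\end{equation}

(a) If $\Pi$ is Poisson with mean $a$, then $(1+\Pi)/(1+a)$ and its reciprocal
have moments of every order that are bounded uniformly in $a$. This follows from
the factorial moments of $\Pi$ and from
$\E[\{(\Pi+1)\cdots(\Pi+p)\}^{-1}]\le a^{-p}$. Let $\Xi$ be the largest of these
ratios and reciprocals for $r^{(0)}_{Jv}$, $P^{(0)}_{Ju}$ and $R^{(0)}_J$. Both
$w/\bar w$ and $\bar w/w$ are at most $2\Xi^5$, which proves (a).

(b) Put $R'_{JI}=\sum_z\nu'(z)I_J(z)I_I(z)$, the covariance of $R^{(2)}_J$ and
$R^{(2)}_I$. Consider cells $z=(u,v)\in J\times\cN_J$ and
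$\tilde z=(\tilde u,\tilde v)\in I\times\cN_I$. The covariance between the first
products in $\hat D^{12}_z$ and $\hat D^{12}_{\tilde z}$ is
\[
\mathbf 1_{z=\tilde z}\,\nu'(z)R'_J(1+R'_J)+\nu'(z)\nu'(\tilde z)R'_{JI}.
\]
The second products are independent when $I\ne J$, by Lemma~\ref{lem:layers}.
When $I=J$, their covariance is
\[
\mathbf 1_{z=\tilde z}\,r'_vP'_u+\mathbf 1_{v=\tilde v}\,r'_vP'_uP'_{\tilde u}
+\mathbf 1_{u=\tilde u}\,r'_vr'_{\tilde v}P'_u .
\]
Multiply these five terms by $\sqrt{w_zw_{\tilde z}}$ to obtain matrices
$\Sigma_1,\ldots,\Sigma_5$. Then $0\preceq\Sigma\preceq2\sum_i\Sigma_i$, and so
$\|\Sigma\|\le2\sum_i\|\Sigma_i\|$. In bounding $\E\|\Sigma_i\|^2$, part (a) and
the Cauchy--Schwarz inequality allow us to replace $\E[w_zw_{\tilde z}]$ by
$C\bar w_z\bar w_{\tilde z}$.

Within one interval we have $s_v\le1$, $\varphi\le1+R$, and
\[
\sum_{v\in\cN_J}s_vr_v^2\le\varphi R,\quad
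\sum_u\frac{P_u^2}{1+P_u}\le d,\quad
\sum_u\frac{P_u^2}{(1+P_u)^2}\le\min(j,d),\quad
\frac{\varphi R}{(1+R)^2}\le\frac1{1+R}+\frac1b .
\]
Since $\nu'(z)R'=r'_vP'_u+D'_z$ and $\bar w(1+R)^2\le1$, these bounds and
\eqref{eq:V} give
\begin{align*}
\E\|\Sigma_1\|^2+\E\|\Sigma_3\|^2
&\le C\sum\bar w^2(1+R)^2\big[r_v^2P_u^2+(D'_{uv})^2\big]\\
&\le C\sum_J\frac{\varphi R\min(j,d)}{(1+R)^2}+C\bar\mu\le C(V+\bar\mu),\\
\E\|\Sigma_4\|^2&\le C\sum_J\sum_vr_v^2\Big(\sum_u\bar w_{uv}P_u^2\Big)^2
\le C\sum_J\frac{\varphi Rd^2}{(1+R)^4}\le CV,\\
\E\|\Sigma_5\|^2&\le C\sum_J\sum_uP_u^2\Big(\sum_v\bar w_{uv}r_v^2\Big)^2
\le C\sum_J\frac{(\varphi R)^2\min(j,d)}{(1+R)^4}\le CV.
\end{align*}
For $\Sigma_2$, use $\sum_{v\in\cN_J}\nu(u,v)^2\le P_u^2$ to get
$\sum_{z\in J\times\cN_J}\bar w_z\nu(z)^2\le d_J/(1+R_J)^2$. Since
$R'_{JI}\le\sqrt{(1+R_J)(1+R_I)}$,
\[
\E\|\Sigma_2\|^2\le C\sum_{J,I}\frac{(R'_{JI})^2d_Jd_I}{(1+R_J)^2(1+R_I)^2}
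\le C\sum_{J,I}\frac{R'_{JI}d_Jd_I}{(1+R_J)^{3/2}(1+R_I)^{3/2}}=C\Gamma(\nu').
\]

(c) The product $d^{(0)}_Jd^{(0)}_I$ increases with the independent pilot counts,
and its mean is $d_Jd_I+\mathbf 1_{I=J}d_J$. The product
$[(1+R^{(0)}_J)(1+R^{(0)}_I)]^{-3/2}$ decreases with them, and its mean is at most
$C[(1+R_J)(1+R_I)]^{-3/2}$. An increasing and a decreasing function of independent
variables have nonpositive covariance \citep{harris_1960}. Summing over $J$ and
$I$ proves the first bound. The second follows from
$\sum_z\nu(z)U(z)=\sum_Jd_JR_J/(1+R_J)^3$ and \eqref{eq:V}.

(d) We may assume $M(z)>0$. The sum $\sum_JI_J(z)d^{(0)}_J(1+R_J)^{-3/2}$ has mean
$M(z)$ and variance $U(z)$. It is at least $3M(z)/4$ except with probability
$16/L$. Call $J$ bad if $1+R^{(0)}_J>L(1+R_J)$. The count $R^{(0)}_J$ is the sum of
$d^{(0)}_J$ and an independent Poisson variable, so
\[
\E[d^{(0)}_J\mathbf 1_{J\text{ bad}}]=d_J\Pr\{2+R^{(0)}_J>L(1+R_J)\}\le2d_J/L.
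\]
The bad intervals thus contribute at most $M(z)/4$ to the sum, except with
probability $8/L$. Outside these two events,
$\hat M(z)\ge M(z)/(2L^{3/2})$.

(e) Let $q_J=1-\prod_{u\in J}[1-\lambda(u)]$, so that $d_J=q_JR_J$. Order the
layer by age. For $I\ge J$, let $S_{JI}$ be the product of $1-q$ over the
intervals of the layer from $J$ up to but excluding $I$. Under \eqref{eq:null},
$R_{JI}\le R_JS_{JI}$. Since also $R_{JI}\le R_I$,
\[
\sum_{I\ge J}\frac{R_{JI}d_I}{(1+R_I)^{3/2}}\le\sum_{I\ge J}q_I\sqrt{R_{JI}}
\le\sqrt{R_J}\sum_{I\ge J}q_I\sqrt{S_{JI}}\le2\sqrt{R_J}.
\]
The last sum telescopes because $q\le2(1-\sqrt{1-q})$. It follows that
$\Gamma(\nu)\le4\sum_Jd_J/(1+R_J)\le8V$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
The cap on the Poisson number lowers the rejection probability by at most $2/n$
and never raises it. We may therefore work with independent Poisson counts. Two
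geometric series give $\sum_{\cL}\theta_j\le31$.

If $h\in\cQ$, then every $D_{uv}$ vanishes. By \eqref{eq:meanvar} and
Lemma~\ref{lem:mom} with $\nu'=\nu$, we have $\E T_{\cL}^2\le CV_j$ and
$\E G\le C$. By Markov's inequality, the rejection probability is at most $C/K$.
Fix $K$ so that this is at most $\alpha$. This proves (i).

For (ii), suppose $\rho(h)\ge\eps$ and $n_0\ge C_0N(\eps)$. We show that, for any
$L\ge1$, the test accepts with probability at most $C/L$ once $C_0\ge1$ is large
enough in terms of $K$ and $L$. This suffices. Below, $c_1$ and $C_1$ denote
positive constants that depend only on $K$ and $L$.

\medskip
\emph{Step 1: Reduction to a trimmed table.} Put $t=8L^3K$, and define the
nonrandom quantities
\[
F(z)=\sum_{\cL}\frac{\theta_j}{V_j}M_{\cL}(z)^2\,
\mathbf 1\{M_{\cL}(z)^2\ge LU_{\cL}(z)\},\qquad
B=\{z:F(z)>t\},\qquad \nu'=\nu\mathbf 1_{A\setminus B}.
\]
Let $S$ be the sum of $F$ over all observations in the main subsamples.

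Condition on those subsamples. By Lemma~\ref{lem:mom}(d), each term of $S$
exceeds $4L^3$ times the corresponding term of $G$ with probability at most
$24/L$. By Markov's inequality, such terms make up more than half of $S$ with
probability at most $48/L$. Otherwise $G\ge S/(8L^3)$. Hence
\begin{equation}
\Pr(S>t,\ G\le K)\le48/L.
\label{eq:screen}
\end{equation}

If $\nu(B)\ge L$, then $\Pr(S\le t)\le e^{-4L}$. If $\sum_z\nu'(z)F(z)\ge Lt$, then
the part of $S$ from outside $B$ has mean $a\ge4Lt$ and variance at most $ta$, so
$\Pr(S\le t)\le4t/a\le1/L$. In either case \eqref{eq:screen} finishes the proof.

We may therefore assume that $\nu(B)<L$ and $\sum_z\nu'(z)F(z)<Lt$. By
Lemma~\ref{lem:mom}(c), every layer then satisfies
\begin{equation}
\Gamma(\nu')\le LtV_j/\theta_j+2LV_j\le C_1V_j/\theta_j .
\label{eq:gamma}
\end{equation}
If some main observation falls in $B$, then $S>t$ and \eqref{eq:screen} applies.
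Given that none does, the main subsamples are independent Poisson tables with
means $\nu'$, and the distribution of the pilot is unchanged. It remains to show
that, in this setting, some $T_{\cL}$ exceeds its threshold with probability at
least $1-C/L$.

\medskip
\emph{Step 2: A layer with a large mean.} Write $x=n_0\eps$. For large $C_0$ we
have $x\ge2L$. Lemma~\ref{lem:recover}, applied to $\nu'$, gives
\[
2x\le\|\nu-n_0h_0\|_1\le2\nu(B)+4\sum_JE'_J .
\]
So $\sum_JE'_J\ge x/4$, and some layer has $\sum_{J\in\cL}E'_J\ge\theta x/124$.
Fix this layer.

Within an interval, $\sum_{v\in\cN_J}1/s_v\le b+R_J/\varphi_J\le2b$. The
Cauchy--Schwarz inequality gives
\[
\sum_{u\in J}\sum_{v\in\cN_J}\bar w_{uv}(D'_{uv})^2
\ge\frac{(R'_JE'_J)^2}{2b(j+d_J)(1+R_J)^2}.
\]
We have $d_J\le R_J\le R'_J+L$ and $E'_J\le2R'_J$. The right side is therefore at
least $c_1(E'_J)^2/[b(j+d_J)]$ if $R'_J\ge1$, and at least $c_1(E'_J)^4/(bj)$ if
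$R'_J<1$. One of these two classes of intervals carries at least half of
$\sum_{J\in\cL}E'_J$. By H\"older's inequality, we obtain respectively
\begin{equation}
\bar\mu\ge\frac{c_1\theta^2x^2}{b(jk+n_0)}\qquad\text{or}\qquad
\bar\mu\ge\frac{c_1\theta^4x^4}{k^3bj}.
\label{eq:signal}
\end{equation}
The second class cannot carry half if $j>m$ and $C_0$ is large. It would then
consist of at most two intervals with total $E'_J$ at most $4$, whereas
$\theta x\ge\tau^{-1/10}C_0\sqrt\tau\ge C_0$.

\medskip
\emph{Step 3: Comparison with the threshold.} We claim that
\begin{equation}
\bar\mu\ge c_1C_0\sqrt{V/\theta}.
\label{eq:snr}
\end{equation}
We use $\theta^{5/2}\ge\sqrt{j/\tau}$ and $\theta^{9/2}\ge1/j$.

Suppose $j\le m$. Then $b=j$, $k=m/j$ and $V\le2\min(m/j,n_0)$. In the two cases
of \eqref{eq:signal}, the ratio $\bar\mu/\sqrt{V/\theta}$ is at least $c_1$ times
\[
\frac{n_0^2\eps^2}{(m+n_0)\sqrt{m\tau}}\qquad\text{or}\qquad
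\frac{n_0^4\eps^4}{m^3\sqrt{\min(m,n_0)}} .
\]
The former is at least $C_0/2$, by the first and third terms of \eqref{eq:N}. The
latter is at least $C_0$, by the fourth term.

Suppose $j>m$. Then $b=m$, $k=1$ and $n_0\ge\sqrt{m\tau}\ge m$. Thus
$V\le2\min(j,n_0)/m$, and
\[
b(jk+n_0)\sqrt V\le\sqrt{2m}\,\big(n_0\sqrt j+j\sqrt{n_0}\big)
\le\sqrt{2j/\tau}\,\big(n_0\sqrt{m\tau}+\tau\sqrt{mn_0}\big).
\]
The ratio is at least $c_1n_0^2\eps^2/(n_0\sqrt{m\tau}+\tau\sqrt{mn_0})$. The
first two terms of \eqref{eq:N} show that this is at least $c_1C_0/2$. This
proves \eqref{eq:snr}.

\medskip
\emph{Step 4: Concentration.} By the Cauchy--Schwarz inequality,
$\bar\mu^2\le\mu\sum(\bar w^2/w)(D')^2$. The last sum has mean at most $C\bar\mu$,
by Lemma~\ref{lem:mom}(a). Combining this with Lemma~\ref{lem:mom}(b),
\eqref{eq:gamma} and Markov's inequality, we find that the pilot satisfies
\[
\mu\ge\bar\mu/L\qquad\text{and}\qquad\|\Sigma\|^2\le C_1(V/\theta+\bar\mu)
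\]
with probability at least $1-C/L$. Now $V/\theta\ge1$. For such a pilot and large
$C_0$, \eqref{eq:snr} therefore gives $\mu/2>\sqrt{KV/\theta}$ and
$\|\Sigma\|\le\mu/L$. By \eqref{eq:meanvar} and Chebyshev's inequality,
$\Pr(T_{\cL}\le\mu/2\mid\text{pilot})\le12/L$. This completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Consider a probability array made of $k$ tables, each with $\ell$ rows and $\ell'$
columns. It is \emph{conditionally independent} if every table has rank at most
one. Let $\nci(k,\ell,\ell';\eps)$ be the smallest sample size at which this
hypothesis can be tested against total variation distance at least $\eps$, with
both error probabilities at most $1/3$. For $\eps$ below an absolute constant,
\citet{dk_2016} and \citet{cdks_2018}, respectively, prove that
\begin{align}
\nci(1,\ell,\ell';\eps)&\ge c\max\big\{(\ell\ell')^{1/2}\eps^{-2},\
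\ell^{1/3}(\ell')^{2/3}\eps^{-4/3}\big\},\qquad 2\le\ell\le\ell',\label{eq:dk}\\
\nci(k,2,2;\eps)&\ge c\min\big\{k^{7/8}\eps^{-1},\ k^{6/7}\eps^{-8/7}\big\}.
\label{eq:cdks}
\end{align}
We need an embedding of such arrays in $A$, and two further bounds.

\begin{Lemma}
\label{lem:embed}
Let $a=\ell+\ell'-1$, and suppose that $a\le\tau+1$, $(k-1)a+\ell\le m$ and
$ka\le\omega$. Any test as in Theorem~\ref{thm:lower} has
$n\ge\nci(k,\ell,\ell';2\eps)$.
\end{Lemma}

\begin{proof}
Given an array $p$, place table $i$ on the cohorts
$(i-1)a+1,\ldots,(i-1)a+\ell$ and the ages $(i-1)a+\ell,\ldots,ia$. These cells lie
in $A$. Call the resulting distribution $h$.

If $p$ is conditionally independent, then $h\in\cQ$. Indeed, take the hazard rates
at the ages of each table to be those of its column distribution, with hazard one
at age $ia$, and take hazard zero at all other ages.

Conversely, suppose that $\TV(h,h_0)<\eps$ for some $h_0\in\cQ$. For the cohorts of
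table $i$, merge all ages $u\ge ia$ into age $ia$. This leaves $h$ unchanged and
does not increase the distance. By \eqref{eq:null}, the image of $h_0$ has rank at
most one on each table. Its mass outside the tables is less than $\eps$.
Conditioning it on the tables gives a conditionally independent array at distance
less than $2\eps$ from $p$. Hence $\rho(h)\ge\eps$ whenever $p$ is at distance at
least $2\eps$ from conditional independence.
\end{proof}

\begin{Lemma}
\label{lem:ci}
There are absolute constants $c,C>0$ such that, for even $\ell$ and $\eps\le c$:
\begin{enumerate}
\item[(a)] $\nci(k,\ell,\ell;\eps)\ge c\sqrt k\,\ell/\eps^2$.
\item[(b)] If $k\ge C$ and $\ell\ge Ck^{1/4}$, then
$\nci(k+1,\ell,\ell;\eps)\ge ck^{3/4}\ell/\eps$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Divide each table into fixed disjoint $2\times2$ squares. Suppose that a square has
diagonal entries $y+\delta$ and off-diagonal entries $y-\delta\ge0$, or the
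reverse. It is then at $\ell_1$-distance at least $\delta$ from every nonnegative
matrix of rank at most one, because any closer nonnegative matrix has nonzero
determinant.

(a) Start with the uniform array, which has $q=k\ell^2/4$ squares. Multiply the
diagonal of square $i$ by $1+\gamma\sigma_i$ and its other two entries by
$1-\gamma\sigma_i$, where $\gamma=8\eps$ and the $\sigma_i$ are independent fair
signs. Every resulting array is at total variation distance at least $\eps$ from
conditional independence. For $n$ observations, the chi-square divergence of the
mixture from the uniform array satisfies
\[
1+\chi^2=\E\Big(1+\frac{\gamma^2}q\sum_{i=1}^q\sigma_i\Big)^n
\le\exp\{n^2\gamma^4/(2q)\}.
\]
A successful test requires $\chi^2\ge4/9$, which proves (a).

(b) Put $\eta=c_2k^{-1/4}$, where $c_2\le1/2$ is a small absolute constant. Let
$\sigma=\eta\ell$ and $\delta=\eta^2/\sigma$, so that $\ell\delta=\eta$. Taking
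$C\ge1/c_2$ ensures that $\sigma\ge1$.

We generate $k$ independent tables of Poisson counts. In each table, the rows and
columns receive independent weights $\xi_i$ and $\zeta_{i'}$. Each weight equals
$1$ with probability $\eta$ and equals $\eta$ otherwise. Under the null, the count
$N_z$ in cell $z=(i,i')$ has mean $\mu_z=\xi_i\zeta_{i'}/\sigma\ge\delta$. Under the
alternative, its mean is $\mu_z\pm\delta$, with an independent fair sign for each
cell. Let $\mathbb P_0$ and $\mathbb P_1$ be the resulting distributions of one
table $\mathbf N=(N_z)$.

\medskip
\emph{The distributions are close.} Let $\mathsf S_z$ act on measures by adding one
count to cell $z$. The two-point Poisson mixture has generating function
$e^{\mu_z(y-1)}\cosh\{\delta(y-1)\}$. Hence
\[
\mathbb P_1=\prod_z\cosh\{\delta(\mathsf S_z-1)\}\,\mathbb P_0
=\mathbb P_0+\frac{\delta^2}2\sum_z(\mathsf S_z-1)^2\,\mathbb P_0+\mathbb R .
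\]
Each $\mathsf S_z-1$ has norm at most $2$ on $\ell_1$, so the remainder satisfies
\[
\|\mathbb R\|_1\le(\cosh2\delta)^{\ell^2}-1-2\eta^2\le e^{2\eta^2}-1-2\eta^2\le C\eta^4 .
\]
The middle term has density
\[
\psi=\frac{\delta^2}2\sum_z\E_0\bigg[\frac{N_z(N_z-1)}{\mu_z^2}
-\frac{2N_z}{\mu_z}+1\,\bigg|\,\mathbf N\bigg]
\]
with respect to $\mathbb P_0$.

Put $\bar\xi=\sum_i\xi_i/\sigma$ and $\bar\zeta=\sum_{i'}\zeta_{i'}/\sigma$. Suppose
that $N_z\ge2$, so that the row and column of $z$ have totals $n_1,n_2\ge2$. Given
$\mathbf N$ and all other weights, the weights $(\xi,\zeta)$ of this row and column
have posterior probabilities proportional to their prior probabilities times
\[
\xi^{n_1}\zeta^{n_2}\exp(-\xi\bar\zeta_--\zeta\bar\xi_--\xi\zeta/\sigma).
\]
Here $\bar\xi_-\le\bar\xi$ and $\bar\zeta_-\le\bar\zeta$ omit that row and column.
After division by $\xi^2\zeta^2$, this expression is at most one. The normalizing
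constant is at least its term at $\xi=\zeta=1$, which is at least
$\eta^2\exp(-\bar\xi_--\bar\zeta_--1)$. Therefore
\[
\E_0[\delta^2\mu_z^{-2}\mid\mathbf N]=\eta^4\,\E_0[\xi^{-2}\zeta^{-2}\mid\mathbf N]
\le\eta^2\,\E_0[e^{\bar\xi+\bar\zeta+1}\mid\mathbf N].
\]
Using $\mu_z\ge\delta$ for the linear term, we obtain
\[
|\psi|\le\eta^2\,\E_0\Big[e^{\bar\xi+\bar\zeta+1}\sum_zN_z(N_z-1)
+\frac1\sigma\sum_zN_z+1\,\Big|\,\mathbf N\Big].
\]

Given the weights, $\mu_z\le1$ and $\sum_z\mu_z^2\le\bar\xi\bar\zeta$. So
$\sum_zN_z(N_z-1)$ has mean at most $\bar\xi\bar\zeta$ and variance
$\sum_z(4\mu_z^3+2\mu_z^2)\le6\bar\xi\bar\zeta$. The variable $\sum_zN_z/\sigma$ has
mean and variance at most $\bar\xi\bar\zeta$. The variables $\bar\xi$ and
$\bar\zeta$ are independent, and each is at most
$1+\mathrm{Binomial}(\ell,\eta)/\sigma$. Since $\sigma=\eta\ell\ge1$, their moment
generating functions at $y>0$ are at most $\exp(y+e^y)$. Jensen's inequality now
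gives $\E_0\psi^2\le C\eta^4$.

If $p_1=p_0+y_1+y_2$ with $p_0>0$ and $p_1\ge0$, then
$(\sqrt{p_1}-\sqrt{p_0})^2\le4y_1^2/p_0+2|y_2|$. This is seen by considering which
of $|y_1|$ and $|y_2|$ is larger. The squared Hellinger distance between
$\mathbb P_0$ and $\mathbb P_1$ is therefore at most $C\eta^4$. For the $k$ tables
together it is at most $Cc_2^4$. Fix $c_2$ so that their total variation distance
is at most $0.1$.

\medskip
\emph{The alternative is far from the null.} Under the alternative, the means in a
given square are $2\delta$ on the diagonal and zero elsewhere with probability
$(1-\eta)^4/16\ge2^{-8}$. The fractions of such squares in the $k$ tables are
independent and lie in $[0,1]$, and $\delta\ell^2=\sigma$. For $k\ge C$, with
probability at least $0.99$, the array of means is thus at $\ell_1$-distance at least
$2^{-11}k\sigma$ from every nonnegative array whose tables have rank at most one.
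Its total mass has mean at most $4k\sigma$, and so is at most $400k\sigma$ with
probability at least $0.99$.

Under both hypotheses, add one more table whose only nonzero mean is
$\kappa=2^{-13}k\sigma/\eps$. For small $\eps$, we have $\kappa\ge400k\sigma$.
Normalize the array of means to have total mass one. It is conditionally
independent under the null. Under the alternative, with probability at least $0.98$,
its total variation distance from conditional independence is at least
$2^{-11}k\sigma/(4\kappa)=\eps$.

Suppose a successful test used $n\le\kappa/2$ observations. The Poisson data contain
at least $n$ points, except with probability $4/\kappa\le0.01$. Given the means and
the number of points, $n$ of them chosen at random form an independent sample from
the normalized array. Apply the test to these, and accept if there are too few. The
rejection probability is at most $1/3$ under the null mixture and at least
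$2/3-0.03$ under the alternative mixture. This contradicts the bound of $0.1$ on
their distance. Hence $n>\kappa/2$, which proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It is enough to bound $n$ below by a constant multiple of each term of
\eqref{eq:N}.

Suppose $\tau>m$. The third and fourth terms are then at most the first. Apply
Lemma~\ref{lem:embed} with $k=1$, $\ell=\lceil m/2\rceil$ and $\ell'=\tau+2-\ell$.
Inequality \eqref{eq:dk} gives the first two terms.

Suppose $\tau\le m$. The second term is then at most the first.
Lemma~\ref{lem:embed} with $\ell=\ell'=2$ and $k=\lfloor m/3\rfloor$, together with
\eqref{eq:cdks}, gives the fourth term. For the other two, let $\ell=\ell'$ be the
largest even number with $2\ell-1\le\min(\tau+1,m)$, and let
$k=\lfloor m/(2\ell-1)\rfloor$. Then $\ell\asymp\tau$ and $k\asymp m/\tau$, and
Lemmas~\ref{lem:embed} and~\ref{lem:ci}(a) give the first term.

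Lemma~\ref{lem:ci}(b), with $k-1$ in place of $k$, gives the third term unless
$m\le C\tau$ or $\tau\le Cm^{1/5}$. If $m\le C\tau$, the third term is at most a
constant times the first. If $\tau\le Cm^{1/5}$, it is at most $Cm^{4/5}/\eps$, and
hence at most a constant times the fourth.
\end{proof}

\end{document}
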